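# Off-the-Grid Deconvolution with Gaussian Filterbanks: Almost-Linear Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a deterministic, high-accuracy algorithm for nonsmooth deconvolution in fixed dimension, with or without a grid. The quadratic part of the cost is a nonnegative combination of $J$ Gaussian subband energies of arbitrary widths. The unknown is either a vector of weights at $N$ arbitrary points, each with a bounded convex penalty, or a measure on $N$ cubes at the resolution of the filterbank, penalized by its mass. For normalized data on a domain of relative size $D$, accuracy $\varepsilon$ costs $N^{1+o(1)}$ real arithmetic operations, provided that $J$, $\log(D/\varepsilon)$ and the degree of any polynomial data are $N^{o(1)}$. No condition number, separation or nondegeneracy enters. Applications include the Beurling LASSO with a densely sampled Gaussian blur, and separable regularization of inputs whose spectrum is flat within constant-Q subbands.**

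***Index Terms*—Deconvolution, filterbanks, super-resolution, convex optimization, domain decomposition.**

## I. Introduction

Regularized deconvolution estimates $w$ from a known input $x$ and an observation $y$ by minimizing

$$\tfrac12\|w*x-y\|^2+r(w). \tag{1}$$

Proximal gradient methods [2] slow down when $|\hat x|^2$ has a large dynamic range. Nenov, Lostanlen and Balazs [1] remove this dependence when $|\hat x|^2$ is nearly flat in each subband of a filterbank. Their algorithm, SNAKE, normalizes the subbands separately, which is possible because their penalty also splits across subbands. They close by suggesting that the idea might serve other regularizers under high spectral variability.

Sparsity, nonnegativity and amplitude bounds do not split across subbands, since they act in time or space. They also call for a wider model than a grid, because echoes and point sources have arbitrary positions. Without a grid, two candidate positions can be arbitrarily close, and the condition number is unbounded.

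In this article, we show that filterbank structure still suffices. We minimize costs whose quadratic part is a weighted sum of Gaussian subband energies. The key idea is to cut space into overlapping patches. On a given patch, a short filter nearly commutes with the window, while a long filter sees only a few coefficients. The short filters define a smaller problem of the same kind. The long filters couple the patches, and a cutting-plane method resolves this coupling.

Our main result (Theorem III.6) holds in any fixed dimension $d$. It covers $N$ arbitrary points with bounded, separable convex penalties, and measures on $N$ unit cubes with a mass penalty. When $J$, $\log(D/\varepsilon)$ and the degree of the data are polylogarithmic in $N$, the number of operations is

$$N\exp\big(O((\log\log N)^2)\big).$$

To our knowledge, no almost-linear high-accuracy bound was known for either model when $d\ge2$, even for one Gaussian.

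- For the Beurling LASSO, that is, (1) over measures with a mass penalty, conditional gradients converge sublinearly [3]. Faster convergence is known under nondegeneracy assumptions [4], [5].
- Chen, Peng and Wang [6] obtain nearly linear time when the quadratic form is a graph Laplacian, which Gaussian kernel matrices are not.
- Interior-point methods are nearly linear for small treewidth [7], [8], but a $d$-dimensional grid has treewidth of order $N^{1-1/d}$.
- The almost-linear Gaussian kernel solver of [8] allows growing dimension, but requires the data to have small radius relative to the kernel width.

Several ingredients are borrowed. Splitting a constraint by a partition of unity is the constraint decomposition of Tai [9]. Recursive refinement of a nonsmooth problem follows the outline of [6], and our sparse evaluation of Gaussian sums is in the spirit of [10]. Dong et al. [11] proved that decomposable convex problems need only nearly linearly many oracle calls. Lemma III.5 is a variant of their theorem for inexact Dantzig–Wolfe pricing [12], with a different proof.

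*Note.* Constants $C$ and $O(\cdot)$ depend only on $d$. Logarithms are binary, and distances between sets use the sup norm. We write $\|w\|_1$ for the mass (total variation norm) of a measure. Real arithmetic, comparisons, rounding and elementary functions have unit cost.

## II. Deconvolution with Gaussian filterbanks

**Definition II.1.** A *Gaussian filterbank* consists of widths $s_j\ge1$ and center frequencies $\omega_j\in\mathbb R^d$, for $1\le j\le J$. The energy of a finite real measure $w$ in subband $j$ is

$$\|w\|_j^2=\iint e^{-|p-p'|^2/(2s_j^2)}\cos\langle\omega_j,p-p'\rangle\,dw(p)\,dw(p'). \tag{2}$$

Equivalently, $\|w\|_j^2$ is the mean of $|\hat w(\xi)|^2$ for $\xi\sim\mathcal N(\omega_j,s_j^{-2}I)$. Put $\psi(u)=e^{-|u|^2}$. If $s_j=1$, then

$$\|w\|_j^2=(2/\pi)^{d/2}\big\|\psi*(e^{-\mathrm i\langle\omega_j,\cdot\rangle}w)\big\|_{L^2}^2. \tag{3}$$

**Definition II.2.** Let $D\ge1$ be a power of two, and let $C_1,\dots,C_N\subset[0,D]^d$ be *cells*. The unknown is $w=(w_i)$, where $w_i$ is a measure on $C_i$. We put $\|w\|_1=\sum_i\|w_i\|_1$, and identify $w$ with $\sum_iw_i$ in (2). Given $L_j\ge0$ with $\sum_jL_j\le1$, the cost is

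$$F(w)=\tfrac12\sum_jL_j\|w\|_j^2+\sum_ir_i(w_i). \tag{4}$$

There are two models.

- *Point model.* Each $C_i$ is a point $p_i$, so $w_i$ is a number. The penalty $r_i$ is a convex function from a known closed subinterval of $[-1,1]$ to $[-1,1]$, and is $+\infty$ elsewhere. It can be evaluated at unit cost. We set $m=0$.
- *Measure model.* Each $C_i$ is a closed unit cube, and $|\omega_j|\le1$. The penalty is $r_i(v)=\lambda\|v\|_1+\int g_i\,dv$. Here $\lambda\in[0,1]$, and $g_i$ is a polynomial of degree at most $m$ with $|g_i|\le1$ on $C_i$. Optionally, $r_i(v)=+\infty$ unless $v\ge0$.

We call $u$ *admissible* if $r_i(u_i)<\infty$ and $\|u_i\|_1\le1$ for all $i$. We call $w$ an *$\varepsilon$-solution* if $F(w)\le F(u)+\varepsilon$ for every admissible $u$.

*Note.* The observation enters through a linear term of $r_i$. Other bounds on the data reduce to these by scaling, which only changes $\varepsilon$.

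Fix $\varepsilon\in(0,1)$ and a sufficiently large $C_0=C_0(d)$, and set

$$\Lambda=(J+m)\log(4ND/\varepsilon),\qquad k=\lceil C_0\log(4ND/\varepsilon)\rceil .$$

**Definition II.3.** The *decimated filterbank* $\Psi=(\Psi_j)_j$ is given, for $c\in(s_j/k)\mathbb Z^d$, by

$$(\Psi_jw)[c]=\Big(\frac{2}{\pi k^2}\Big)^{d/4}\sum_{i:\ \mathrm{dist}(c,C_i)\le ks_j}\int\psi\Big(\frac{c-p}{s_j}\Big)e^{-\mathrm i\langle\omega_j,p\rangle}dw_i(p).$$

Real and imaginary parts count as separate *rows*. Each cell is involved in $O(Jk^{2d})$ rows. Storing sparse vectors in search trees, we can therefore apply $\Psi$ in $\Lambda^C$ operations per atom.

**Lemma II.4.** *For $0<\sigma\le1$ and $p,p'\in\mathbb R^d$,*

$$(2/\pi)^{d/2}\sigma^d\sum_{c\in\sigma\mathbb Z^d}\psi(c-p)\psi(c-p')=e^{-|p-p'|^2/2}\big(1+O(e^{-\pi^2/(2\sigma^2)})\big). \tag{5}$$

*Moreover, $\big|\|\Psi_jw\|^2-\|w\|_j^2\big|\le4^{-k}\|w\|_1^2$. In particular, $\|\Psi_jw\|\le2\|w\|_1$.*

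*Proof.* The summand in (5) is $e^{-|p-p'|^2/2}e^{-2|c-(p+p')/2|^2}$, so Poisson summation gives (5). Rescale to $s_j=1$, take $\sigma=1/k$, and integrate (5) against the modulated measure and its conjugate. The terms omitted from $\Psi_jw$ have $|c-p|_\infty>k$, and form a vector of norm $O(e^{-k^2/2})\|w\|_1$. ☐

The next lemma shows that a slowly varying window cannot create much energy in a subband.

**Lemma II.5.** *Let $\chi\in C^k(\mathbb R^d)$ be real, with $|\partial^\alpha\chi|\le(ks_j)^{-|\alpha|}$ for $|\alpha|\le k$. Then*

$$\|\Psi_j(\chi w)\|^2\le C\|\Psi_jw\|^2+C4^{-k}\|w\|_1^2.$$

*Proof.* Rescale to $s_j=1$ and absorb the modulation into $w$, which becomes complex. By (3) and Lemma II.4, it suffices to show that

$$\|\psi*(\chi w)\|_{L^2}\le C\|\psi*w\|_{L^2}+C2^{-k}\|w\|_1.$$

In the integral defining $\psi*(\chi w)$ at $c$, expand $\chi(p)$ around $c$ to order $k-1$. The remainder is at most $k^{-k}|p-c|_1^k/k!\le k^{-k}e^{|p-c|_1}$. By Minkowski's inequality,

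$$\|\psi*(\chi w)\|_{L^2}\le\sum_{|\alpha|<k}\frac{k^{-|\alpha|}}{\alpha!}\|(u^\alpha\psi)*w\|_{L^2}+Ck^{-k}\|w\|_1 .$$

We have $\hat\psi(\xi)=\pi^{d/2}e^{-|\xi|^2/4}$. Cauchy's estimate on the polydisc of radius $2/k$ gives

$$|\partial^\alpha\hat\psi(\xi)|\le C\,\alpha!\,(k/2)^{|\alpha|}e^{|\xi|_1/k}\hat\psi(\xi).$$

By Plancherel's theorem, the sum over $\alpha$ is at most $C\|e^{|\xi|_1/k}\hat\psi\hat w\|_{L^2}$. The region $|\xi|_1\le k$ contributes at most $C\|\psi*w\|_{L^2}$. Since $|\hat w|\le\|w\|_1$, its complement contributes at most $Ce^{-k^2/(8d)}\|w\|_1$. ☐

**Definition II.6.** A *subproblem* consists of a subset of the cells, weights $L_j$ and penalties $r_i$ as in Definition II.2, and a vector $a$ indexed by the rows that involve these cells. Its cost is $\Phi=f+R$, where

$$f(w)=\tfrac12\|w\|_L^2+\langle a,\Psi w\rangle,\qquad \|w\|_L^2=\sum_jL_j\|\Psi_jw\|^2,\qquad R(w)=\sum_ir_i(w_i).$$

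Admissibility and $\eta$-solutions are defined as before.

**Lemma II.7.** *Consider a subproblem with one cell, $L=0$ and $\|a\|\le(N\Lambda)^C$. For $\eta\ge\varepsilon/(12N^2)$, an admissible $\eta$-solution with at most one atom can be found in $\Lambda^C$ operations.*

*Proof.* In the point model, we minimize a bounded convex function on an interval by trisection.

In the measure model, the cost is $\lambda\|v\|_1+\int g\,dv$, where $g$ is $g_i$ plus a combination of rows. An optimal admissible measure is zero or a signed unit atom at an extremum of $g$. Since $s_j\ge1$ and $|\omega_j|\le1$, each row is an entire function of $p$, bounded by $C$ on the polydisc of radius $2$ around the center of the cell. Hence Taylor expansion gives a polynomial of degree $O(\Lambda)$ within $\eta/4$ of $g$.

In fixed dimension, deciding whether a polynomial exceeds a threshold somewhere in a box takes a number of operations polynomial in its degree [13]. Bisection on the threshold, and then on the box, finds the approximate extrema in $O(\Lambda)$ such decisions. ☐

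## III. Filterbank localization and coordination

We now split a subproblem with at most $n$ cells into patches with at most $n'$ cells, where $1\le n'\le n$. The cells may cluster arbitrarily, so the patches must have different sizes.

**Definition III.1.** At level $\ell=0,\dots,\log D$, tile $\mathbb R^d$ by dyadic cubes $Q$ of side $h_\ell=2^{-\ell}D$. Let $Q^+$ be the closed concentric cube of side $2h_\ell$. To obtain $\beta_Q$, convolve the indicator of $Q$, $2k$ times in each coordinate, with the centered uniform density of length $h_\ell/(2k)$. Thus $\beta_Q$ is supported in $Q^+$, and the $\beta_Q$ of one level sum to one.

Call $Q$ *heavy* if $Q^+$ meets more than $n'$ cells. Put

$$\theta_\ell=\sum_{Q\text{ heavy at level }\ell}\beta_Q,\qquad \Theta_\ell=\theta_0\cdots\theta_\ell,\qquad\Theta_{-1}=1.$$

There are two kinds of *patches* $b$, each with a set of cells and a window $\varphi_b$.

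1. Let $Q$ be a non-heavy cube at level $\ell$. Suppose that $Q^+$ meets $[0,D]^d$ if $\ell=0$, or meets $Q'^+$ for some heavy $Q'$ at level $\ell-1$ if $\ell\ge1$. The patch of $Q$ has the cells that meet $Q^+$, and $\varphi_b=\Theta_{\ell-1}\beta_Q$.
2. At the last level, assign each cell that meets $Q^+$ for some heavy $Q$ to one such $Q$. Split the cells assigned to each $Q$ into as few groups of at most $n'$ as possible. Each group is a patch, with $\varphi_b=\Theta_{\log D}$ on its cells and $\varphi_b=0$ on the others.

A patch is *wide* for subband $j$ if it is of the first kind and $h_\ell\ge8k^2s_j$. Otherwise it is *narrow* for $j$.

**Lemma III.2.** *The windows are nonnegative and sum to one on every cell. There are $B\le Ckn/n'$ patches, and they can be constructed in $n\Lambda^C$ operations. For each patch, the subbands for which it is narrow have at most $\nu=O(Jk^{3d})$ rows involving its cells.*

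*Proof.* On the cells, the first-kind windows of level $\ell$ sum to $\Theta_{\ell-1}-\Theta_\ell$, because the omitted products vanish there. The second-kind windows sum to $\Theta_{\log D}$. The total telescopes to one.

A cell meets $O(1)$ enlarged cubes per level, so each level has $O(n/n')$ heavy cubes. They are found by counting, and each gives rise to $O(1)$ patches at the next level. There are at most $k$ levels, and $O(n/n')$ patches of the second kind.

Finally, the cells of a patch that is narrow for $j$ lie in a cube of side $O(k^2s_j)$, and the rows of $\Psi_j$ have spacing $s_j/k$. ☐

Let $v=(v_b)_b$, where $v_b$ lives on the cells of patch $b$. Write $\mathcal Aw=(\varphi_bw)_b$, and define

$$\mathcal E(v)=\sum_jL_j\bigg(\sum_{b\text{ wide for }j}\|\Psi_jv_b\|^2+\Big\|\Psi_j\sum_{b\text{ narrow for }j}v_b\Big\|^2\bigg). \tag{6}$$

**Proposition III.3.** *There is $A=Ck\ge1$ such that, for all $v$ and $w$,*

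$$\Big\|\sum_bv_b\Big\|_L^2\le A\,\mathcal E(v),\qquad \mathcal E(\mathcal Aw)\le A\big(\|w\|_L^2+4^{-k}\|w\|_1^2\big). \tag{7}$$

*Proof.* Fix $j$. A row of $\Psi_j$ only involves cells within distance $ks_j$ of its position. Hence it involves $O(1)$ wide patches per level, and $O(k)$ in all. Treating the sum over narrow patches as one further term, Cauchy–Schwarz in each row gives the first inequality.

For the second, consider a combination of the $\beta_Q$ at level $\ell$ with coefficients in $[-1,1]$. Its derivatives of order $|\alpha|\le k$ are bounded by $(4k/h_\ell)^{|\alpha|}$, because each derivative turns one averaging into a difference quotient. By Leibniz's rule, its product with $\Theta_{\ell-1}$ has derivatives bounded by

$$\Big(\sum_{\ell'\le\ell}4k/h_{\ell'}\Big)^{|\alpha|}\le(8k/h_\ell)^{|\alpha|}.$$

If $h_\ell\ge8k^2s_j$, Lemma II.5 therefore applies to $\Theta_\ell$, and to every signed sum $\chi=\sum_b\pm\varphi_b$ over the first-kind patches of level $\ell$. Averaging over the signs gives

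$$\sum_{b\text{ at level }\ell}\|\Psi_j(\varphi_bw)\|^2\le C\|\Psi_jw\|^2+C4^{-k}\|w\|_1^2.$$

On the cells, the narrow windows sum to $\Theta_\ell$, where $\ell$ is the last level with $h_\ell\ge8k^2s_j$, or $\ell=-1$ if there is none. Their term in (6) thus obeys the same bound. We sum over the levels and use $\sum_jL_j\le1$. ☐

The penalty splits without loss. In the point model, patch $b$ receives the penalties $t\mapsto\varphi_b(p_i)\,r_i(t/\varphi_b(p_i))$, read as the constraint $t=0$ when $\varphi_b(p_i)=0$. In the measure model, it receives the original $r_i$. In both cases, the penalties remain within Definition II.2, and their sum $R_b$ satisfies

$$R\Big(\sum_bv_b\Big)\le\sum_bR_b(v_b),\qquad\sum_bR_b(\varphi_bu)=R(u). \tag{8}$$

In the point model, the inequality is Jensen's. In the measure model, it is the triangle inequality. The equality holds because the windows are nonnegative and sum to one. If $u$ is admissible, then $\varphi_bu$ is admissible for patch $b$.

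**Proposition III.4.** *Given $w$ with $R(w)<\infty$, let*

$$\Gamma(v)=\frac1{2A}\mathcal E(v-\mathcal Aw)+\sum_b\big(\langle\nabla f(w),v_b\rangle+R_b(v_b)\big). \tag{9}$$

*Let $u$ be admissible, and suppose that $\Gamma(v)\le\Gamma(\mathcal Au)+\delta$. Put $\tau=A^{-2}$ and $w^+=(1-\tau)w+\tau\sum_bv_b$. Then*

$$\Phi(w^+)-\Phi(u)\le(1-\tau)\big(\Phi(w)-\Phi(u)\big)+\tau\big(\delta+4^{-k}\|u-w\|_1^2\big).$$

*Proof.* We have $w^+-w=\tau\sum_b(v_b-\varphi_bw)$. Expand the quadratic $f$, and use convexity of $R$ with the first parts of (7) and (8):

$$\Phi(w^+)\le\Phi(w)+\tau\big(\Gamma(v)-\langle\nabla f(w),w\rangle-R(w)\big).$$

By the second parts of (7) and (8), the last parenthesis is at most

$$\delta+\tfrac12\|u-w\|_L^2+4^{-k}\|u-w\|_1^2+\langle\nabla f(w),u-w\rangle+R(u)-R(w).$$

This equals $\delta+4^{-k}\|u-w\|_1^2+\Phi(u)-\Phi(w)$. ☐

In (9), each patch interacts with the others through only $\nu$ numbers. To exploit this, we use Vaidya's deterministic cutting-plane method [14] in the following form. Start from a box of radius $W$ in $\mathbb R^e$. The method proposes points, and each is answered by a halfspace that does not contain it in its interior. After $O(e\log(eW/\varrho))$ steps, at a cost polynomial in $e$ and $\log(W/\varrho)$, the intersection of the box and the halfspaces contains no ball of radius $\varrho$.

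**Lemma III.5.** *Let $G$ be a positive semidefinite matrix of order $B\nu$ with $\|G\|\le B$, and put $H(z)=\frac12z^\top Gz$. Given convex functions $\gamma_b$ and linear maps $P_b$ into $\mathbb R^\nu$, let*

$$\Gamma(v)=H(P_1v_1,\dots,P_Bv_B)+\sum_b\gamma_b(v_b).$$

*Let $U_b$ be nonempty sets and $0<\eta\le1\le M,M'$. Suppose that an oracle, given $b$ and a price $\mu\in\mathbb R^\nu$, returns some $v$, together with $P_bv$ and $\gamma_b(v)$, such that*

$$\gamma_b(v)+\langle\mu,P_bv\rangle\le\gamma_b(u)+\langle\mu,P_bu\rangle+\eta\quad\text{for all }u\in U_b. \tag{10}$$

*Suppose that $\|P_b\cdot\|\le M$ and $|\gamma_b|\le M'$ on $U_b$ and on all answers. Put $X=2B\nu MM'/\eta$.*

*Then one can find convex combinations $v_b$ of the answers for block $b$ such that $\Gamma(v)\le\Gamma(u)+6B\eta$ for all $u\in\prod_bU_b$. This takes $O(B\nu\log X)$ calls, with prices of norm at most $2B^2\nu M$, and $O((B\nu\log X)^{c_0})$ further operations. Here $c_0\ge2$ is an absolute constant.*

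*Proof.* Query every block once at price zero. For each call, record the price $\mu^\circ$ and the values $z^\circ=P_bv$ and $\gamma^\circ=\gamma_b(v)$. Run Vaidya's method on the variables $(z,t,z',t')$ in the box

$$z,z'\in[-2M,2M]^{B\nu},\qquad t,t'\in[-W,W]^B,\qquad W=M'+B^2M^2+2.$$

The constraints are

$$\Delta:=\sum_b(t'_b-t_b)-H(z')-H(z)\ge B\eta \tag{11}$$

and, for every record of every block $b$,

$$t'_b\le\gamma^\circ+\langle(Gz')_b,z^\circ\rangle,\qquad t_b+\langle\mu^\circ,z_b\rangle\ge\gamma^\circ+\langle\mu^\circ,z^\circ\rangle-\eta. \tag{12}$$

We answer a proposed point with at most one oracle call. If it is outside the box, we return a face. If it violates (11), we return a tangent cut, since $\Delta$ is concave. Otherwise, put $\mu=Gz'$. As $H(z')+H(z)\ge\langle\mu,z\rangle$, some block satisfies

$$t'_b\ge t_b+\langle\mu_b,z_b\rangle+\eta.$$

Query this block at price $\mu_b$. If the new record has $\gamma^\circ+\langle\mu_b,z^\circ\rangle\le t'_b$, the first inequality in (12) is tight or violated. If not, the second is violated. Either way we have a cut. After $O(B\nu\log X)$ steps, the part of the box defined by (11) and (12) contains no ball of radius $X^{-C}$, for any prescribed $C$.

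Now minimize $H(\bar z)+\sum_b\bar\gamma_b$, where $(\bar z_b,\bar\gamma_b)$ ranges over the convex hull of the pairs $(z^\circ,\gamma^\circ)$ of block $b$. Let $V$ be the minimum. At a minimizer, put $\bar t_b=\bar\gamma_b+\langle(G\bar z)_b,\bar z_b\rangle$. Optimality gives $\bar t_b\le\gamma^\circ+\langle(G\bar z)_b,z^\circ\rangle$ for every record, and $V=\sum_b\bar t_b-H(\bar z)$.

Suppose that $V>\Gamma(u)+5B\eta$ for some $u\in\prod_bU_b$. Consider the point

$$z_b=P_bu_b,\qquad t_b=\gamma_b(u_b)+\eta,\qquad z'=\bar z,\qquad t'_b=\bar t_b-\eta.$$

It lies at distance at least one from the faces of the box. By (10) and optimality, it satisfies (12) with slack $\eta$. It also has $\Delta=V-\Gamma(u)-2B\eta>3B\eta$. All constraints are $X^{O(1)}$-Lipschitz on the box, so a ball of radius $X^{-O(1)}$ around this point is feasible. This is a contradiction.

Finally, solve this explicit quadratic program to accuracy $\eta$ by the ellipsoid method [15]. By convexity of $\gamma_b$, the corresponding combinations of answers satisfy $\Gamma(v)\le V+\eta$. ☐

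We apply this lemma to (9). Let $P_bv_b$ collect the rows of $\Psi v_b$ in the subbands for which $b$ is narrow. Let $H$ be the purely quadratic part of the narrow terms of (9). Then $\|G\|\le B$ by Cauchy–Schwarz. Up to a constant, the remaining terms form $\sum_b\gamma_b(v_b)$, and we take for $U_b$ the admissible set of patch $b$.

The priced cost in (10) is then *again a subproblem*. Its cells are those of the patch, and its penalty is $R_b$. Its weights are $L_j/A$ if $b$ is wide for $j$, and zero otherwise. All its new linear terms have the form $\langle a,\Psi v_b\rangle$. This gives Algorithm 1.

> **Algorithm 1.** $\mathrm{Solve}(\Phi,n,\eta)$, for a subproblem with at most $n$ cells.
>
> 1. If $n\le(k\Lambda)^{2c_0}$, apply Lemma III.5 directly to $\Phi$, with one block per cell and tolerance $\eta/(6n)$. The map $P_b$ collects all rows of the cell, and the oracle is Lemma II.7. Return the result.
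> 2. Set $n'=n^{1-1/c_0}$ and construct the patches.
> 3. Initialize $w$ by minimizing $\langle a,\Psi w\rangle+R(w)$ cell by cell, to accuracy $1/n$ each.
> 4. Repeat $\lceil A^2\ln(6n^2/\eta)\rceil$ times: apply Lemma III.5 to (9), with oracle $\mathrm{Solve}(\cdot,n',\eta/(24B))$, and replace $w$ by $w^+$.
> 5. Return $w$.

**Theorem III.6.** *Fix $d$. In either model of Definition II.2, a deterministic algorithm finds a finitely supported $\varepsilon$-solution $w$, with $\|w\|_1\le N^2$, in at most*

$$N\,\Lambda^{C\log(2+\log N/\log\Lambda)} \tag{13}$$

*operations, where $\Lambda=(J+m)\log(4ND/\varepsilon)$. This is $N^{1+o(1)}$ whenever $\Lambda=N^{o(1)}$.*

*Proof.* We run $\mathrm{Solve}(\Phi,N,\varepsilon/2)$ with the given weights and penalties, and with $a=0$.

*Sizes.* Outside step 1, we have $n^{1/c_0}>k^2$. Lemma III.2 then gives $24B\le n^{2/c_0}=(n/n')^2$. By induction down the recursion, a call with parameter $n$ has $\eta\ge(\varepsilon/2)(n/N)^2$. Hence all tolerances are at least $\varepsilon/(12N^2)$.

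By induction up the recursion, all iterates of such a call have mass at most $n^2$. Indeed, steps 1 and 3 give mass at most $n$, and step 4 takes convex combinations with measures of mass at most $Bn'^2\le n^2$.

We may thus take $M=2\sqrt J N^2$ in Lemma III.5. The prices are then bounded by $(N\Lambda)^C$, independently of $a$. So are the other linear terms added at each recursive call. The recursion has depth $O(k)$, so $\|a\|$ and $M'$ remain below $(N\Lambda)^C$. In particular, Lemma II.7 applies and $\log X=O(\Lambda)$.

*Accuracy.* Step 1 returns an $\eta$-solution by Lemma III.5. Otherwise, fix an admissible $u$. After step 3,

$$\Phi(w)-\Phi(u)\le1+\tfrac12\|w\|_L^2\le3n^2.$$

By induction, the oracle in step 4 satisfies (10). Hence Proposition III.4 applies with $\delta=\eta/4$. Our choice of $k$ gives $4^{-k}\|u-w\|_1^2\le4^{1-k}N^4\le\eta/4$. After $T$ repetitions,

$$\Phi(w)-\Phi(u)\le3n^2(1-\tau)^T+\eta/2,$$

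which is at most $\eta$ for the prescribed $T$. At the top of the recursion, Lemma II.4 lets us replace $\Phi$ by $F$ with an error of at most $\varepsilon/2$.

*Cost.* Let $\mathcal T(n)\ge n$ bound the cost of a call, and hence the number of atoms that it returns. Step 1 costs $\Lambda^C$. Step 4 has $O(k^3)$ repetitions, and each makes at most $\Lambda^Cn^{1/c_0}$ recursive calls.

Preparing a call and evaluating its answer cost at most $\Lambda^C\mathcal T(n')$. Forming (9) costs $\Lambda^C$ per cell and per atom of $w$, and each atom comes from step 3 or from an earlier answer. Forming $G$ and the other operations of Lemma III.5 cost at most $\Lambda^CB^{c_0}\le\Lambda^Cn$. Altogether,

$$\frac{\mathcal T(n)}n\le\Lambda^C\Big(1+\frac{\mathcal T(n')}{n'}\Big).$$

Each recursive call multiplies $\log n$ by $1-1/c_0$, so the depth is $O(\log(2+\log N/\log\Lambda))$. This proves (13). The last assertion holds because $t\log(2+1/t)\to0$ as $t=\log\Lambda/\log N\to0$. ☐

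*Note.* Replacing $\Lambda$ by $\Lambda^C$ in (13) only changes the constant in the exponent. We use this freely below.

## IV. Applications

We begin with the recovery of point sources from a blurred image. The unit of length is the width of the blur.

**Corollary IV.1.** *Let $\Omega\subset[0,D]^d$ be a union of $N$ closed unit cubes, and let $\lambda\in[0,1]$. Let $y:\sigma\mathbb Z^d\to[-1,1]$ have $N_y$ nonzero samples, where $\sigma^{-2}\ge C\log(4N/\varepsilon)$. For measures $w$ on $\Omega$, define*

$$F(w)=\tfrac12(2/\pi)^{d/2}\sigma^d\sum_{c\in\sigma\mathbb Z^d}\big((\psi*w)(c)-y[c]\big)^2+\lambda\|w\|_1.$$

*With $\Lambda=\log(4ND/\varepsilon)$, one can find a finitely supported $w$ such that $F(w)\le F(u)+\varepsilon$ whenever $\|u\|_1\le1$. The cost is (13) plus $N_y\Lambda^C$. The same holds over nonnegative measures.*

*Proof.* By (5), on measures of mass at most $N^2$, the quadratic part of $F$ is within $\varepsilon/8$ of half the energy (2) with $s_j=1$ and $\omega_j=0$. The linear part is $\int g\,dw$, where

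$$g(p)=-(2/\pi)^{d/2}\sigma^d\sum_cy[c]\psi(c-p),\qquad|g|\le C.$$

On each cube, discard the samples at distance more than $k$, and expand the remaining terms in Taylor polynomials of degree $O(k)$. This approximates $g$ within $\varepsilon/(8N^2)$. Each sample affects $O(k^d)$ cubes. After dividing the cost by a constant, we apply Theorem III.6 in the measure model. ☐

*Note.* If $\lambda>0$, every minimizer has mass at most $F(0)/\lambda$. After scaling, the corollary therefore solves the unconstrained Beurling LASSO, with the scale entering only through the logarithms. The sources may be arbitrarily close to each other.

We now return to the question of [1], for linear convolution. The input need not be Gaussian.

**Corollary IV.2.** *Let $N=n^d$. Let $x$ and $w$ be real arrays of side $n$, and let $y$ be an array of side $2n$ with $|y|\le1$. Assume that $S=|\hat x|^2\le1$ on $(\mathbb R/2\pi\mathbb Z)^d$. Suppose that we are given a finite nonempty set $Z$ of frequencies, an integer $q\ge2$ and $\rho\ge1$ such that, for every $\omega$,*

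$$S(\xi')\le\rho S(\xi)+\varepsilon/N\quad\text{whenever }|\xi-\omega|_\infty,\ |\xi'-\omega|_\infty\le\mathrm{dist}(\omega,Z)/q. \tag{14}$$

*For penalties $r_i$ as in the point model, $\frac12\|w*x-y\|^2+\sum_ir_i(w_i)$ can be minimized to accuracy $O(\varepsilon)$ in time (13), with $\Lambda=\rho q|Z|\log(4N/\varepsilon)$.*

*Proof.* Put $\eta=\varepsilon/N$, $\delta_0=\eta/(N|Z|)$ and $\kappa=\lceil C\log(4/\delta_0)\rceil$. For each $\delta=2^{-l}\pi\ge\delta_0/2$ with $l\ge0$, let $s=q\kappa/\delta$. Take one subband of width $s$ at each point $\omega$ of the lattice $s^{-1}\mathbb Z^d$, modulo $2\pi$, with $\delta/4\le\mathrm{dist}(\omega,Z)\le2\delta$. There are at most $\Lambda^C$ subbands. Let $\tilde S$ be the periodization of

$$\sum_{\delta,\omega}S(\omega)e^{-s^2|\xi-\omega|^2/2}.$$

If $\mathrm{dist}(\xi,Z)\ge\delta_0$, then $\xi$ lies within $1/s$ of a selected center, and inside the ball (14) of that center. Thus $S(\xi)\le C\rho\tilde S(\xi)+\eta$. The remaining frequencies contribute $O(\eta)\|w\|^2$ to $\|w*x\|^2$, since $|\hat w|^2\le N\|w\|^2$.

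Conversely, fix any $\xi$. The centers whose ball contains $\xi$ belong to $O(1)$ values of $\delta$, and contribute at most $C(\rho S(\xi)+\eta)$ to $\tilde S(\xi)$. The other terms have $s|\xi-\omega|\ge\kappa/4$, and contribute at most $\eta$.

Hence $\|w\|_K^2=C\rho\int\tilde S|\hat w|^2$ is a nonnegative combination of energies (2), with

$$\|w*x\|^2\le\|w\|_K^2+C\eta\|w\|^2,\qquad\|w\|_K^2\le A_1\big(\|w*x\|^2+\eta\|w\|^2\big),\qquad A_1=C\rho^2.$$

Let $f$ now be the data term and $R$ the total penalty. Given $w$, let $v$ minimize

$$\langle\nabla f(w),v\rangle+\tfrac1{2A_1}\|v-w\|_K^2+R(v)$$

to accuracy $\varepsilon$, and replace $w$ by $w+(v-w)/A_1$. The computation in Proposition III.4 shows that the optimality gap $e$ becomes at most $(1-1/A_1)e+O(\varepsilon)/A_1$. The initial gap is $O(N)$, so $O(\rho^2\log(4N/\varepsilon))$ steps suffice. In each step, we compute the linear terms by FFT, rescale, and apply Theorem III.6. ☐

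*Note.* For $d=1$, suppose that $S$ varies by a factor of at most $\rho$ in each of $J$ frequency intervals. Then (14) holds with $q=2$ and with $Z$ the band edges, whatever the ratios between bands. In any dimension, it holds with $Z=\{0\}$ for spectra that are flat in overlapping octave bands, such as power laws.

The subband Group LASSO penalty of [1] can also be added, here with Gaussian subbands.

**Corollary IV.3.** *In the point model, let $\lambda_j\in[0,1]$. Then $F(w)+\sum_j\lambda_j\|w\|_j$ can be minimized to accuracy $\varepsilon$ in time (13).*

*Proof.* For $t\in(0,\infty)^J$, put

$$h_w(t)=F(w)+\tfrac12\sum_j\lambda_j\big(\|w\|_j^2/t_j+t_j\big),\qquad V(t)=\inf_wh_w(t).$$

The function $h$ is jointly convex and dominates the target cost, and $V$ is convex. With $\delta=\varepsilon/(2J)$, the minimum of $V$ on $[\delta,N]^J$ is within $\varepsilon/4$ of the target optimum.

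Given $t$ in this box, Theorem III.6 yields $w$ with $h_w(t)\le V(t)+\eta$. Every subgradient $\zeta$ of $V$ at $t$ then satisfies

$$\langle\zeta-\nabla h_w(t),e\rangle\le\eta+4N^2\delta^{-3}\|e\|^2\qquad\text{for }\|e\|\le\delta/2.$$

Take $\eta$ to be a sufficiently high fixed power of $\varepsilon/(2NJ)$, and evaluate $h_w$ and its gradient by Lemma II.4. A cut along $\nabla h_w(t)$ then discards only points of the box where $V\ge V(t)-\varepsilon/8$. By its usual volume argument, the ellipsoid method [15] visits an $\varepsilon/2$-minimizer of $V$ within $\Lambda^C$ steps. We return the best $w$ found. ☐

*Note.* The dual of a Gaussian kernel support vector machine without offset is an instance of the point model, with $J=1$ and with each $r_i$ linear on an interval. In fixed dimension, Theorem III.6 thus replaces the small-radius requirement of [8] by a dependence on the logarithm of the radius.

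## V. Conclusion

We have shown that, in fixed dimension, quadratic costs built from few Gaussian subbands can be minimized to high accuracy in almost-linear time. This holds for bounded separable convex penalties on arbitrary point sets, and for mass penalties on the continuum. For linear convolution and penalties that act on individual samples, it also gives a positive answer to the question raised in [1]: flatness within constant-Q subbands is enough.

This is a complexity result in real arithmetic. Its exponents are large, and we report no numerical simulation. It does not cover missing or undersampled observations, penalties on image gradients, general spectra that vanish along curves, or periodograms that fluctuate strongly within a subband. Whether the overhead in (13) can be made polylogarithmic remains open.
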